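# Skewness without the Quotient: A Short Proof of Quasi-Time-Invariant Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Clarke et al. separate motor units from a drifting mixture using a static separator and a low-rank, time-varying compensator. Their identifiability theorem has three parts: the positive local maxima of skewness are the columns of the static mixing, drift moves these maxima by at most the order of its mean size, and a compensator exists that removes the drift. We give a simpler, self-contained proof under the same assumptions. Its two substantial steps come from one scalar inequality, $3(p^2-1)\le 2(p^3-1)$. The inequality shows that a mixture of units can lose variance while keeping its third cumulant, so it is not a maximum. It also turns a comparison of two skewness values into a linear inequality between moments, which gives the bias bound. The proof solves no critical-point equations and never differentiates the drifting contrast.

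## 1 Introduction

Electromyography (EMG) records a convolutive mixture of motor unit spike trains, and movement changes the mixing over time. HarmonICA [1] handles this by fitting a static separator for maximum skewness and placing an invertible compensator in front of it. Its guarantee is that a separator and a compensator exist that recover each unit, up to scale and delay, throughout the recording, and that fitting the separator to drifting data costs a bias linear in the mean drift. Propositions 1, 1′ and 2 of [1, Appendix B] together make up this theorem.

The original proof relies on second-order calculus. To exclude mixtures, it finds the critical points along a circle joining two units, separates cases by the signs of their cumulants, and computes a second derivative. To bound the bias, it needs the drifting and static contrasts to be close together with their gradients and Hessians.

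These calculations can be avoided. Skewness is a third cumulant divided by a cubed standard deviation, and rescaling a signal by $p$ multiplies its third cumulant by $p^3$ and its variance by $p^2$. Comparing these two powers lets us argue with values of the contrast alone. We prove all three propositions in full, and keep their numbering from [1].

## 2 Related Work

**Local maxima of cumulant contrasts.** The absence of spurious maxima goes back to Shalvi and Weinstein [2] and Delfosse and Loubaton [3]. For independent blocks, the closest result is Lemma 4 of Vempala and Xiao [4], proved, as in [1], by a second-derivative test on a circle. Belkin, Rademacher and Voss [5] explain the case of one-dimensional components by a hidden convexity in the squared coefficients. There the variance is linear, and each term of the cumulant is convex or concave according to its sign.

We use cubed coefficients. The cumulant is then linear and the variance is strictly concave, whatever the signs. The underlying principle is familiar from sparse recovery, where concavity forces local minimisers of $\ell_p$ objectives with $p<1$ to be sparse [6].

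**Perturbed maxima.** Playing quadratic growth against a Lipschitz perturbation is a standard method [7, Proposition 4.32], as is replacing a ratio by a weighted difference [8]. In source separation, the perturbation analysis of [5] needs only approximate gradients, and Bartels and Pinaud [9] compare contrast values to treat correlated sources. Our bias proof combines the two standard ideas and is written out in full.

**Low-rank inverses.** The compensator in [1] comes from the Woodbury identity. We include the classical push-through derivation [10] for completeness and claim no novelty for it.

## 3 Identifiability under Drift

### 3.1 Setup and assumptions

**Model.** Unit $i$ has a stationary spike train $s_i$. Its delayed copies form the block $\bar s_i(t)=(s_i(t),\dots,s_i(t-n+1))^\top$, and the blocks are stacked into $\bar s(t)\in\mathbb R^K$. The whitened recording is

$$
x(t)=D(t)\,y(t)+\omega(t),\qquad y(t)=H\bar s(t),\qquad t=1,\dots,T.
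$$

Here $H$ is the mixing on an anchor window, $D(t)=I+\Delta(t)$ is the drift, and $\omega$ is noise. The column of $H$ multiplying $s_i(t-l)$ is $h_{i,l}$. As in [1], noise enters only in Proposition 2.

Also as in [1], expectations include the average over time, and the sources are independent of the drift. Formally, we fix the drift trajectory and draw $t$ uniformly, so that $y=y(t)$ has its stationary law and is independent of $t$. The sources need not be centred. Set

$$
\varepsilon=\frac1T\sum_t\|\Delta(t)\|_2,\qquad 
\beta=1+\max_t\|\Delta(t)\|_2,\qquad 
\mu=\mathbb E\|y\|^3<\infty .
$$

**Contrast.** With $\kappa_3$ the third cumulant, the whole-recording and anchor contrasts are

$$
J(w)=\frac{\kappa_3(w^\top Dy)}{\operatorname{var}(w^\top Dy)^{3/2}},\qquad
J_0(w)=\frac{\kappa_3(w^\top y)}{\operatorname{var}(w^\top y)^{3/2}} .
$$

Neither changes under positive scaling of $w$. Local maxima are taken on the unit sphere.

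**Assumptions.** These are the assumptions of [1], where the single-delay condition is attributed to [11].

- **(A1) Anchor.** $D(t)=I$ on the anchor window, $H$ is orthogonal, and $\operatorname{cov}(\bar s)=I$.
- **(A2) Independence and single-delay dominance.** The blocks $\bar s_i$ are mutually independent. On the unit sphere of $\mathbb R^n$, the function $g_i(v)=\kappa_3(v^\top\bar s_i)$ has a strict local maximum of value $\kappa_3(s_i)>0$ at each coordinate vector, and no other positive local maximum.
- **(A3) Low-rank drift.** Each $D(t)$ is invertible and equals $I+U(t)V^\top$, with $U(t),V\in\mathbb R^{K\times r}$ and $V$ fixed.

Write $G(w)=\kappa_3(w^\top y)$, a homogeneous cubic. By (A1), $J_0(w)=G(w)/\|w\|^3$. Let $E_i$ be the span of the columns of unit $i$. These subspaces decompose $\mathbb R^K$ orthogonally, and on the unit sphere of $E_i$ the function $G$ is $g_i$ in the basis $(h_{i,l})_l$. Cumulants of independent variables add, so

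$$
G(a+b)=G(a)+G(b)\qquad\text{for } a\in E_i,\ b\perp E_i. \tag{1}
$$

### 3.2 Results

The inequality we need is a case of the arithmetic–geometric mean inequality:

$$
p^2-1\le\tfrac23\,(p^3-1)\qquad\text{for } p>0,\text{ strictly unless } p=1. \tag{2}
$$

Indeed, the right side minus the left is $\tfrac13(p-1)^2(2p+1)$.

**Proposition 1 (anchor recovery).** *Assume (A1) and (A2).*

*(a) Each $h_{i,l}$ is a strict local maximum of $J_0$, and $h_{i,l}^\top y(t)=s_i(t-l)$.*

*(b) $J_0$ has no other local maximum of positive value.*

*Proof.* (a) The identity holds because $H$ is orthogonal. Put $\kappa=\kappa_3(s_i)=G(h_{i,l})$. Let $w=a+b\ne h_{i,l}$ be a unit vector close to $h_{i,l}$, split as in (1). If $b=0$, then $G(w)<\kappa$ by (A2). Otherwise $b$ is small and nonzero, and (A2) and homogeneity give

$$
G(w)\le\kappa\|a\|^3+O(\|b\|^3)<\kappa\|a\|^2+\kappa\|b\|^2=\kappa .
$$

(b) Let $w$ be a local maximum with $G(w)>0$. If $w$ lies in some $E_i$, it is a column by (A2). Otherwise $w=a+b$ as in (1), with $a$ and $b$ both nonzero. For small $\tau\neq0$, set

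$$
w_\tau=pa+qb,\qquad p^3=1+\tau G(b),\qquad q^3=1-\tau G(a).
$$

By (1), $G(w_\tau)=p^3G(a)+q^3G(b)=G(w)$. Since $G(a)+G(b)>0$, at least one of $p,q$ differs from $1$, so (2) gives

$$
\|w_\tau\|^2-1=(p^2-1)\|a\|^2+(q^2-1)\|b\|^2
<\tfrac23\,\tau\big(G(b)\|a\|^2-G(a)\|b\|^2\big).
$$

Choose the sign of $\tau$ so that the right side is at most $0$. Then $\|w_\tau\|<1$, and hence $J_0(w_\tau)>J_0(w)$. As $w_\tau\to w$ when $\tau\to0$, this contradicts local maximality. $\square$

**Proposition 1′ (whole-recording bias).** *Assume (A1) and (A2). Suppose that at $w_0=h_{i,l}$ the Hessian of $J_0$ on the sphere is at most $-m$, where $m>0$. For sufficiently small $\varepsilon$, the contrast $J$ has a local maximum $w_T$ with*

$$
\|w_T-w_0\|\le C\varepsilon/m,
$$

*where $C$ depends only on $\mu$ and $\beta$.*

*Proof.* **The moments move by $O(\varepsilon)$.** Let $z$ and $z_0$ be the centred versions of $Dy$ and $y$, and let $Y=\|y\|+\mathbb E\|y\|$. Then

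$$
\|z\|,\ \|z_0\|\le\beta Y,\qquad \|z-z_0\|\le(\|\Delta(t)\|_2+\varepsilon)\,Y .
$$

Let $k\in\{2,3\}$. Since $\mu\ge1$ by (A1), Minkowski's inequality gives $\mathbb EY^k\le8\mu$. Replacing one factor at a time shows that, in the Euclidean norm,

$$
\|u^{\otimes k}-v^{\otimes k}\|\le k\max(\|u\|,\|v\|)^{k-1}\|u-v\|. \tag{3}
$$

As $t$ and $Y$ are independent, the tensor $R_k=\mathbb E[z^{\otimes k}-z_0^{\otimes k}]$ therefore has norm at most $\eta:=48\beta^2\mu\varepsilon$. On the unit sphere we have $J=P_3/P_2^{3/2}$, where

$$
P_3(w)=G(w)+\langle R_3,w^{\otimes3}\rangle,\qquad 
P_2(w)=1+\langle R_2,w^{\otimes2}\rangle. \tag{4}
$$

Put $\kappa=G(w_0)$, so that $0<\kappa\le\mathbb EY^3\le8\mu$. For small $\varepsilon$, (4) shows that $P_2>0$ on the sphere and that $\nu:=\tfrac32P_3(w_0)/P_2(w_0)$ lies in $(0,2\kappa]$.

**Compare two values.** By Taylor's theorem and the curvature hypothesis, there is a $\delta>0$, independent of the drift, such that

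$$
G(w)\le\kappa-\tfrac m4\|w-w_0\|^2\qquad\text{on the cap }\ \|w\|=1,\ \|w-w_0\|\le\delta. \tag{5}
$$

Let $w_T$ maximise $J$ on this compact cap. Put $d=\|w_T-w_0\|$ and $p=\sqrt{P_2(w_T)/P_2(w_0)}$. The inequality $J(w_T)\ge J(w_0)$ says that $P_3(w_T)\ge p^3P_3(w_0)$, so by (2),

$$
P_3(w_T)-P_3(w_0)\ \ge\ \tfrac32(p^2-1)P_3(w_0)\ =\ \nu\big(P_2(w_T)-P_2(w_0)\big).
$$

By (3)–(5), the left side is at most $-md^2/4+3\eta d$ and the right side is at least $-4\kappa\eta d$. Hence

$$
d\le\frac{4(3+4\kappa)\eta}{m}\le\frac{C\varepsilon}{m},\qquad C=192\,\beta^2\mu\,(3+32\mu).
$$

Once $C\varepsilon/m<\delta$, the point $w_T$ is interior to the cap, so it is a local maximum on the sphere. $\square$

The estimate for $d$ used only $J(w_T)\ge J(w_0)$. It therefore holds for every separator in the cap that scores at least as well as $w_0$.

**Proposition 2 (exact compensation).** *Assume (A3). Then $S(t)=I_r+V^\top U(t)$ is invertible, and with $U'(t)=-U(t)S(t)^{-1}$,*

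$$
A(t):=I+U'(t)V^\top=D(t)^{-1}.
$$

*Thus the compensator class of [1], consisting of the maps $I+U_j(t)V_j^\top$ with $U_j$ a network output, contains $D(t)^{-1}$ whenever the network can represent $U'$. For every $w$ and every $t$,*

$$
w^\top A(t)x(t)=w^\top y(t)+w^\top D(t)^{-1}\omega(t). \tag{6}
$$

*For the separator $h_{i,l}$ of Proposition 1, the signal term $w^\top y(t)$ is $s_i(t-l)$. For the separator $w_T$ of Proposition 1′, it differs from $s_i(t-l)$ by at most $(C\varepsilon/m)\|y(t)\|$.*

*Proof.* Fix $t$ and note that $DU=US$. If $Sv=0$, then $DUv=0$, so $Uv=0$ and $v=Sv-V^\top Uv=0$. Thus $S$ is invertible and $D^{-1}U=US^{-1}$. Multiplying $I=D-UV^\top$ by $D^{-1}$ gives $D^{-1}=I-US^{-1}V^\top$, and (6) follows. The last two claims follow from $h_{i,l}^\top y(t)=s_i(t-l)$ and the Cauchy–Schwarz inequality. $\square$

### 3.3 What the proof removes

| Step | Proof in [1] | Proof above |
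|---|---|---|
| Excluding mixtures | Vertex lemma, optimisation within each block, sign cases, second derivative on a circle | One rescaling and (2) |
| Effect of drift | Bounds on $J-J_0$, its gradient and its Hessian | One bound on moments |
| Locating $w_T$ | Persistence of strong concavity, then the stationarity equation | Maximum on a cap and (2) |

The derivative bounds in the second row are illustrated in [1] by one representative moment estimate, whereas every estimate needed here appears above. Our only use of differential calculus is (5), which translates the hypothesis on $m$.

The vertex lemma has a second use in [1], namely to verify (A2) for positively skewed spike trains with independent samples. This is a special case of Proposition 1: treat the $n$ delayed copies of one train as $n$ independent blocks of length one, for which (A2) is immediate.

## 4 Limitations

The theorem keeps the idealisations of [1]: full rank, exact whitening, independent units and a fixed drift subspace. It asserts that good solutions exist, and says nothing about whether training finds them. We have not optimised $C$.

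The Hessian argument in [1] also shows that $w_T$ is locally unique. That is not part of the statement of Proposition 1′, and our argument does not give it. We also do not revisit the separate leakage estimate in [1] for drifts that violate (A3).

## 5 Conclusion

Anchor recovery and the bias bound both follow from comparing a square with a cube. At fixed third cumulant, the comparison lowers the variance of any positively skewed mixture of units. Between two nearby separators, it removes the denominator of the skewness. Together with the classical low-rank inverse, this proves the full identifiability theorem.
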